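# A Short Proof of the Nesterov–Nemirovski Bound on the Riemannian Length of Primal Central Paths

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a segment of the primal central path of a nondegenerate $\nu$-self-concordant barrier, with nonnegative path parameter, and measure it in the Hessian metric. We give a short proof that its length is at most $\nu^{1/4}\sqrt{\sigma(\sigma+1)}$, where $\sigma$ is the Riemannian distance between its endpoints. This implies the theorem of Nesterov and Nemirovski, with smaller constants and no division into cases. The proof is one application of the Cauchy–Schwarz inequality, with a shifted objective gap as the weight. The same inequality bounds the length by $5\nu^{1/4}$ times the distance from the first endpoint to the set of feasible points that are at least as good as the second. This removes a $\ln\nu$ term from the earlier estimate.

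**Keywords** Riemannian geometry · Central path · Self-concordant barriers · Interior-point methods

**Mathematics Subject Classification** 53C22 · 90C25 · 90C51 · 90C60

## 1 Introduction

A primal path-following method minimizes a linear function by staying close to a curve of minimizers of a penalized objective. Let $f$ be a nondegenerate self-concordant function on an open convex set $Q$ in a finite-dimensional space $E$ (definitions are given in Sect. 2). Let $L\subseteq E$ be an affine subspace meeting $Q$, and let $c\in E^*$ be a linear form that is not constant on $L$. The *central path* is

$$x(t)=\operatorname*{argmin}_{x\in Q\cap L}\ \{f(x)+t\langle c,x\rangle\}. \tag{1.1}$$

We study a segment $t\in[t_0,t_1]$ on which this minimizer exists, and we assume that

$$0\le t_0<t_1<\infty. \tag{1.2}$$

The Hessian of $f$ gives the local norms $\|h\|_x=\langle f''(x)h,h\rangle^{1/2}$. In these norms, a $C^1$ curve $\gamma:[a,b]\to Q$ has length

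$$\rho[\gamma(\cdot),a,b]=\int_a^b\|\gamma'(\tau)\|_{\gamma(\tau)}\,d\tau .$$

**Definition 1.1** The *Riemannian distance* $\sigma(x,y)$ is the infimum of the lengths of $C^1$ curves in $Q$ from $x$ to $y$. For $X\subseteq Q$, we put $\sigma(x,X)=\inf_{y\in X}\sigma(x,y)$.

These curves are free to leave $L$. Throughout, we write

$$x_0=x(t_0),\qquad x_1=x(t_1),\qquad \rho=\rho[x(\cdot),t_0,t_1],\qquad \sigma=\sigma(x_0,x_1).$$

Nesterov and Todd [4] showed that Riemannian distances bound from below the iteration counts of short-step methods. Comparing $\rho$ with $\sigma$ therefore tells us how much is lost by following the central path. For primal-dual paths, they proved that the loss is at most a factor $\sqrt2$. The same ratio has recently been studied for Hessian metrics of information geometry by Sharon and Kuhnle [5], whose general bound requires a finite Riemannian diameter.

The primal case is treated by Nesterov and Nemirovski [2]. For a $\nu$-self-concordant barrier and $L=E$, their Theorem 4.1 states that

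$$\rho\le\ln2+\nu^{1/4}\sqrt{\sigma(\sigma+\ln12)}, \tag{1.3}$$

and that, if the local norm $\lambda(x_0)$ of the gradient is at least $\frac12$,

$$\rho\le\nu^{1/4}\sqrt{\sigma(\sigma+\ln3)}. \tag{1.4}$$

For bounded $Q$, they also compare $\rho$ with the distance to a target *set*, at the cost of a term $\ln\nu$ [2, Corollary 5.1 and Theorem 5.3].

Their proof starts from the Cauchy–Schwarz inequality with the weight $1/t$, which gives

$$\rho^2\le[f(x_1)-f(x_0)]\ln(t_1/t_0). \tag{1.5}$$

Most of the work goes into the factor $\ln(t_1/t_0)$, which is infinite for $t_0=0$. It is converted into a distance by comparing norms of gradients at different points. The part of the path where $\lambda<\frac12$ is cut off and handled separately, using the minimizer and the Legendre transform of $f$. Target sets require further estimates involving the Minkowski function of $Q$.

We keep the Cauchy–Schwarz inequality, but take as the weight the remaining objective gap plus a positive constant. The logarithmic factor then becomes a free parameter, which we can set equal to $\sigma$, and none of the steps just listed is needed. For a $\nu$-self-concordant barrier, under (1.2), we obtain

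$$\rho\le\nu^{1/4}\sqrt{\sigma(\sigma+1)}. \tag{1.6}$$

Since $1<\ln3$, this implies both (1.3) and (1.4). Under the same assumptions, we also prove

$$\rho\le5\nu^{1/4}\sigma(x_0,T),\qquad T=\{y\in Q\cap L:\langle c,y\rangle\le\langle c,x_1\rangle\}. \tag{1.7}$$

The set $Q$ may be unbounded in both estimates. However, the condition $t_0\ge0$ cannot be dropped from (1.7), as an example from [2] shows.

**Example 1.1** Let $Q$ be the open positive orthant in $L=\mathbb R^n$, with $f(x)=-\sum_i\ln x^{(i)}$, $\nu=n$ and $c=-(1,\dots,1)$. As $t$ increases from $-1$ to $-\frac12$, the path moves from $(1,\dots,1)$ to $(2,\dots,2)$ and has length $\sqrt n\ln2$. The point $(n+1,1,\dots,1)$ belongs to $T$, and its distance from $x_0$ is at most $\ln(n+1)$.

Section 2 lists the textbook facts that we use, and Sect. 3 proves two elementary lower bounds on distances. Section 4 contains the proof of (1.6). In Sect. 5, we prove (1.7) and treat the feasibility problem and the minimization of a self-concordant function. No result of [2] is used in the proofs.

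## 2 Self-Concordant Functions and Barriers

A convex $C^3$ function $f:Q\to\mathbb R$ is *self-concordant* if its sublevel sets are closed in $E$ and

$$|D^3f(x)[h,h,h]|\le2\|h\|_x^3,\qquad x\in Q,\ h\in E.$$

It is *nondegenerate* if $f''(x)$ is positive definite on $Q$. In this case, we put

$$\|g\|_x^*=\langle g,[f''(x)]^{-1}g\rangle^{1/2},\qquad \lambda(x)=\|f'(x)\|_x^*.$$

Such a function is a *$\nu$-self-concordant barrier* if $\lambda(x)\le\sqrt\nu$ on $Q$. Necessarily, $\nu\ge1$. Let

$$\omega(r)=r-\ln(1+r),\qquad \omega_*(r)=-r-\ln(1-r).$$

The following facts are standard; see [1, Chap. 4] and [3, Chap. 2 and Appendix 1]. The proof of (1.6) uses only the first.

**Proposition 2.1** *Let $f$ be nondegenerate and self-concordant, and let $x\in Q$.*

(i) *For all $h,k\in E$, we have $|D^3f(x)[k,h,h]|\le2\|k\|_x\|h\|_x^2$.*

(ii) *If $\|h\|_x<1$, then $x+h\in Q$ and*
$$f(x+h)\le f(x)+\langle f'(x),h\rangle+\omega_*(\|h\|_x).$$

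(iii) *If $f$ is bounded below, then it has a unique minimizer $x_f$, and*
$$f(x)-f(x_f)\ge\max\{\omega(\lambda(x)),\ \omega(\|x-x_f\|_{x_f})\}.$$

## 3 Two Lower Bounds on Riemannian Distances

We claim no novelty for the next lemma. Its first inequality is a primal counterpart of [2, (3.4)], and related local estimates appear in [4, Sect. 3]. Its second inequality is [2, (3.5)].

**Lemma 3.1** *Let $f$ be nondegenerate and self-concordant. For all $x,y\in Q$,*

$$\|y-x\|_y\le e^{\sigma(x,y)}-1. \tag{3.1}$$

*If $f$ is a $\nu$-self-concordant barrier, then also*

$$f(y)-f(x)\le\sqrt\nu\,\sigma(x,y). \tag{3.2}$$

*Proof* Assume $x\ne y$, and let $\gamma:[0,1]\to Q$ be a $C^1$ curve from $x$ to $y$. After discarding the part before its last visit to $x$, we may assume that $d(\tau)=\gamma(\tau)-x$ is nonzero for $\tau>0$. Put $r(\tau)=\|d(\tau)\|_{\gamma(\tau)}$. By Proposition 2.1(i), for $\tau>0$,

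$$2rr'=2\langle f''(\gamma)d,\gamma'\rangle+D^3f(\gamma)[\gamma',d,d]\le2(r+r^2)\|\gamma'\|_\gamma .$$

Thus $(\ln(1+r))'\le\|\gamma'\|_\gamma$. For a barrier, we also have $(f(\gamma))'\le\sqrt\nu\,\|\gamma'\|_\gamma$. Integrate these two inequalities, using $r(0)=0$, and take the infimum over $\gamma$. □

## 4 Riemannian Length of the Central Path

Let $L_0=L-L$ be the linear subspace parallel to $L$. The point $x(t)$ is characterized in $Q\cap L$ by

$$\langle f'(x(t))+tc,\,h\rangle=0,\qquad h\in L_0. \tag{4.1}$$

By the implicit function theorem, the path is $C^1$ and $\langle f''(x(t))x'(t)+c,h\rangle=0$ for $h\in L_0$. In particular, $x'(t)\neq0$, since $c$ does not vanish on $L_0$. Taking $h=x'(t)$ in both relations gives

$$\|x'(t)\|_{x(t)}^2=-\langle c,x'(t)\rangle>0,\qquad \frac{d}{dt}f(x(t))=-t\langle c,x'(t)\rangle. \tag{4.2}$$

Hence $\Delta=\langle c,x_0-x_1\rangle$ is positive.

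**Lemma 4.1** *For every $\varepsilon>0$,*

$$\rho^2\le\big[f(x_1)-f(x_0)+\varepsilon t_1\Delta-(1+\varepsilon)t_0\Delta\big]\,\ln\Big(1+\frac1\varepsilon\Big). \tag{4.3}$$

*Proof* Consider the shifted gap

$$g(t)=\langle c,x(t)-x_1\rangle+\varepsilon\Delta,$$

which decreases from $g(t_0)=(1+\varepsilon)\Delta$ to $g(t_1)=\varepsilon\Delta>0$. By (4.2),

$$\|x'(t)\|_{x(t)}^2=-g'(t),\qquad \frac d{dt}\big[f(x(t))+t\,g(t)\big]=g(t).$$

Therefore, by the Cauchy–Schwarz inequality,

$$\rho^2=\Big(\int_{t_0}^{t_1}\sqrt{-g'}\,dt\Big)^2\le\int_{t_0}^{t_1}g\,dt\int_{t_0}^{t_1}\frac{-g'}{g}\,dt=\Big[f(x(t))+t\,g(t)\Big]_{t_0}^{t_1}\ln\frac{g(t_0)}{g(t_1)}.$$

This is (4.3). □

**Theorem 4.1** *Let $f$ be nondegenerate and self-concordant, and let the central path (1.1) be defined on $[t_0,t_1]$, with $0\le t_0<t_1$. Then*

$$\rho^2\le\big[f(x_1)-f(x_0)+\lambda(x_1)\big]\,\sigma. \tag{4.4}$$

*If $f$ is a $\nu$-self-concordant barrier, then*

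$$\rho\le\nu^{1/4}\sqrt{\sigma(\sigma+1)}. \tag{4.5}$$

*Proof* By (4.1) and (3.1),

$$0<t_1\Delta=\langle f'(x_1),x_1-x_0\rangle\le\lambda(x_1)\,(e^\sigma-1).$$

Take $\varepsilon=1/(e^\sigma-1)$ in (4.3). The logarithm equals $\sigma$, while $\varepsilon t_1\Delta\le\lambda(x_1)$ and $t_0\Delta\ge0$. This proves (4.4). For a barrier, the bracket in (4.4) is at most $\sqrt\nu\,\sigma+\sqrt\nu$ by (3.2), and (4.5) follows. □

This completes the proof of (1.6), and hence of (1.3) and (1.4).

**Remark 4.1** For $t_0>0$, using the weight $1/t$ in place of $g$ in the proof of Lemma 4.1 gives (1.5). The unshifted gap, corresponding to $\varepsilon=0$, is implicit in [2, Sect. 5.2], where (1.5) is applied to a dual path. That weight vanishes at the endpoint, so a piece of the path must again be cut off. The shift $\varepsilon\Delta$ makes this unnecessary.

## 5 Applications

We now apply Lemma 4.1 to the three problems considered in [2, Sect. 5]. In the first two, a competing curve may end at any point of a target set.

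### 5.1 Minimizing a Linear Function

To match the progress of the central path, a competing curve need only reach the set

$$T=\{y\in Q\cap L:\ \langle c,y\rangle\le\langle c,x_1\rangle\}.$$

**Theorem 5.1** *Let $f$ be a nondegenerate $\nu$-self-concordant barrier, and let the central path (1.1) be defined on $[t_0,t_1]$, with $0\le t_0<t_1$. Put $D=\sigma(x_0,T)$. Then*

$$\rho\le\nu^{1/4}\min\{D+\ln2,\ 5D\}. \tag{5.1}$$

*Proof* Fix $y\in T$, and let $\delta=\sigma(x_0,y)$. Since $y\neq x_0$, we have $\delta>0$ by (3.1). It suffices to prove (5.1) with $\delta$ in place of $D$.

(1) Suppose that $\varepsilon>0$ and that the point $z=y+\varepsilon(y-x_0)$ lies in $Q$. Then $z\in L$, and

$$m:=\langle c,x_1-z\rangle=\langle c,x_1-y\rangle+\varepsilon\langle c,x_0-y\rangle\ge\varepsilon\Delta.$$

The definition of $x_1$ gives $f(z)\ge f(x_1)+t_1m$, and (4.1) gives $\langle f'(x_0),z-x_0\rangle=t_0(\Delta+m)\ge0$. Thus

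$$B(z):=f(z)-f(x_0)-\langle f'(x_0),z-x_0\rangle\ge f(x_1)-f(x_0)+(t_1-t_0)\varepsilon\Delta-t_0\Delta.$$

The right-hand side is the bracket in (4.3). Consequently,

$$\rho^2\le B(z)\ln(1+1/\varepsilon),\qquad B(z)\le f(z)-f(x_0). \tag{5.2}$$

(2) Choose $\varepsilon=1/(2(e^\delta-1))$. By (3.1), $\|z-y\|_y\le\frac12$. Proposition 2.1(ii) and $\nu\ge1$ show that $z\in Q$ and

$$f(z)-f(y)\le\tfrac12\sqrt\nu+\ln2-\tfrac12\le\sqrt\nu\ln2.$$

Together with (3.2), this gives $B(z)\le\sqrt\nu\,(\delta+\ln2)$. Also, $\ln(1+1/\varepsilon)=\ln(2e^\delta-1)\le\delta+\ln2$. Hence (5.2) yields

$$\rho\le\nu^{1/4}(\delta+\ln2).$$

(3) If $\delta\ge\ln\frac54$, then $\delta+\ln2\le5\delta$ and we are done. Otherwise, (3.1) with the two points interchanged gives

$$r:=\|y-x_0\|_{x_0}\le e^\delta-1\le\min\{\tfrac14,\tfrac54\delta\}.$$

Choose $\varepsilon=1$, so that $\|z-x_0\|_{x_0}=2r\le\frac12$. By Proposition 2.1(ii), $z\in Q$ and $B(z)\le\omega_*(2r)\le4r^2$. Now (5.2) gives $\rho\le2r\le\frac52\delta$. □

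Theorem 5.3 of [2] gives $\rho\le O(1)\nu^{1/4}\sqrt{D(D+\ln\nu)}$, for bounded $Q$ and for $T$ disjoint from a Dikin ellipsoid around $x_0$. Estimate (5.1) implies this bound and needs neither assumption. Since $x_1\in T$, it also gives the purely multiplicative bound $\rho\le5\nu^{1/4}\sigma$.

### 5.2 Reaching a Feasible Point

Let $Q$ be bounded, and let $f$ be a nondegenerate $\nu$-self-concordant barrier with minimizer at the origin. Let $A$ be a linear map on $E$, let $b\ne0$, and suppose that $\mathcal F=\{x\in Q:Ax=b\}$ is nonempty. We can reach $\mathcal F$ along the path

$$u(\tau)=\operatorname{argmin}\{f(x):x\in Q,\ Ax=\tau b\},\qquad 0\le\tau\le1.$$

**Corollary 5.1** *Under these assumptions,*

$$\rho[u(\cdot),0,1]\le\nu^{1/4}\min\{\sigma(0,\mathcal F)+\ln2,\ 5\sigma(0,\mathcal F)\}.$$

*Proof* Let $L=\{x:Ax\in\mathbb Rb\}$, and choose $c\in E^*$ such that $Ax=-\langle c,x\rangle b$ on $L$. The sublevel sets of $f$ are compact and $c$ is bounded on $Q$. Thus the path (1.1) exists for all $t\ge0$, and $x(0)=0$.

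By the Lagrange multiplier rule, $u(1)$ satisfies (4.1) for some $t=t_1$. Taking $h=u(1)$ there gives

$$t_1=\langle f'(u(1)),u(1)\rangle\ge f(u(1))-f(0)>0.$$

So $u(1)=x(t_1)$. By (4.2), the function $\tau(t)=-\langle c,x(t)\rangle$ has a positive derivative and maps $[0,t_1]$ onto $[0,1]$. Each $x(t)$ minimizes $f$ on its own level set of $c$ in $Q\cap L$, which means that $x(t)=u(\tau(t))$. The two paths therefore have the same length. Since $\mathcal F\subseteq T$, the claim follows from Theorem 5.1 with $t_0=0$. □

This implies the bound $O(1)\nu^{1/4}(\sigma(0,\mathcal F)+\ln\nu)$ of [2, Corollary 5.1].

### 5.3 Minimizing a Self-Concordant Function

Finally, let $f$ be nondegenerate, self-concordant and bounded below, but not necessarily a barrier. Take $\bar x\in Q$ with $\lambda(\bar x)>\frac12$, and put $L=E$ and $c=-f'(\bar x)$. For $0\le t\le1$, the function $f+t\langle c,\cdot\rangle$ is a convex combination of two functions that are bounded below. By Proposition 2.1(iii), the path (1.1) exists on $[0,1]$. It joins $x_0=x_f$ to $x_1=\bar x$.

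**Corollary 5.2** *Under these assumptions, with $F=f(\bar x)-f(x_f)$,*

$$\rho^2\le8F\,\sigma(x_f,\bar x),\qquad \rho^2\le2F\ln\big(1+7\|f'(\bar x)\|^*_{x_f}\big).$$

*Proof* By convexity of $\omega$, we have $\omega(r)\ge\omega(1)+\frac12(r-1)\ge\frac r2-\frac15$. Also, $F\ge\omega(\frac12)>0.08$ by Proposition 2.1(iii). Thus $\omega(r)\le F$ implies $r\le2F+0.4\le7F$. Using Proposition 2.1(iii) again, we get

$$\lambda(\bar x)\le7F,\qquad \|\bar x-x_f\|_{x_f}\le7F.$$

The first bound now follows from (4.4). For the second, take $\varepsilon=F/\Delta$ in (4.3). This gives $\rho^2\le2F\ln(1+\Delta/F)$, and

$$\Delta=\langle f'(\bar x),\bar x-x_f\rangle\le7F\,\|f'(\bar x)\|^*_{x_f}. \qquad\square$$

Up to absolute constants, these are the two length estimates behind [2, Theorem 5.1].

## References

1. Yu. Nesterov, *Introductory Lectures on Convex Optimization. A Basic Course* (Kluwer, Boston, 2004)
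2. Yu. Nesterov, A. Nemirovski, Primal central paths and Riemannian distances for convex sets. *Found. Comput. Math.* **8**, 533–560 (2008)
3. Yu. Nesterov, A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994)
4. Yu. Nesterov, M.J. Todd, On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Found. Comput. Math.* **2**(4), 333–361 (2002)
5. G. Sharon, A. Kuhnle, How inefficient is natural gradient descent? From exact optimality to $\Theta(\sqrt{\log d})$ divergence. arXiv:2610.07228 (2026)
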